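# Optimal Effective-Rank Rates for Learning Dependency Structures in Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision replaces hand labels with the votes of many noisy sources, and combining these votes well requires knowing which sources are dependent. Varma et al. (2019) tied the amount of unlabeled data needed to learn the dependencies to the effective rank of the covariance matrix of the $m$ sources. We determine this relationship exactly. For clusters of degree at most $d$, edge weights at least $\theta$, and effective rank at most $r\le cm/d$, the minimax sample complexity has order

$$\frac{\log m}{\theta^2}+\frac r\theta\sqrt{\frac{d\log m}{m}}+\Big(\frac{d\,r^2}{m\,\theta}\Big)^{2/3},$$

with constants independent of all four parameters. For fixed $d,\theta$ and $r=m^\tau$, this is $\log m$ when $\tau\le1/2$ and $m^{(4\tau-2)/3}$ when $\tau>1/2$. The previous bound was about $m^\tau$. Our lower bound holds for every algorithm, and a polynomial-time algorithm attains it. With labels only the first term remains, so hiding the label can multiply the sample complexity by order $m^{2/3}/\log m$.

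## 1 Introduction

Weak supervision systems build training labels from heuristics, knowledge bases and other imperfect sources. A generative model, in which the true label is latent, infers the accuracy of each source from its agreement with the others. Sources also agree when they share data or logic, so the model needs their dependency graph.

Varma, Sala, He, Ratner and Ré [1] learn this graph by robust PCA. Their rates depend on the *effective rank* $r_e=\operatorname{tr}(\Sigma_O)/\|\Sigma_O\|$ of the source covariance $\Sigma_O$. Under additional conditions, they state that order $d^2\log m$ samples suffice when $r_e=O(d)$, and order $d^2m^\tau$ when $r_e=O(m^\tau/\log m)$. Their lower bound is logarithmic and does not involve the effective rank. This leaves open whether any power of $m$ is necessary.

We show that a power of $m$ is necessary, and we find the exponent. For fixed degree and edge strength, the supervised rate is attainable exactly when the effective rank is $O(\sqrt{m\log m})$. For $\tau>1/2$, the exponent $\tau$ can be lowered to $(4\tau-2)/3$ *and no further*. That exponent is already forced by deciding whether one specified edge is present, even when no source is worse than random.

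The hard instance has two sources that agree often, either because they are dependent or because both are accurate. Only the other sources can settle which. A bound on the effective rank guarantees that they carry signal collectively, but allows each to be too weak to identify. We hide the edge in the variance of their pooled vote, and prove that the whole data set contains no more information than that variance does, up to a constant factor.

## 2 Background

**Related Work.** Bach et al. [2] learn weak supervision structures from order $m\log m$ samples. The sparse-plus-low-rank analyses of [3, 4], on which [1] builds, require at least order $m$ samples, as does the recent robust version in [5]. Meng et al. [6] use the effective rank for Gaussian parameter estimation. Related models have recently been used to aggregate language-model judges [7, 8].

Logarithmic rates are known under other assumptions. These include a bounded spectrum with a well-spread low-rank term [9], pervasive factors [10], and a singular-value gap for variables with more states than there are classes [11]. We know of no earlier lower bound for weak supervision structure learning that involves the effective rank. The closest earlier work in technique is that of Kong and Valiant [12], discussed in Appendix A.

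**Problem Setup.** We use the model of [1], with sources $\lambda\in\{\pm1\}^m$ and label $Y\in\{\pm1\}$:

$$f(\lambda,y)\propto\exp\Big(\theta_Yy+\sum_i\theta_i\lambda_i+\sum_i\theta_{Y,i}\,y\lambda_i+\sum_{(i,j)\in E}\theta_{ij}\lambda_i\lambda_j\Big).$$

Let $G=([m],E)$, and fix a constant $w\ge4$. The class $\mathcal M(m,d,r,\theta)$ consists of the models with the following properties.

1. $G$ is a disjoint union of cliques, called clusters, each of size at most $d+1$. This is the singleton separator assumption of [1].
2. Every edge has $|\theta_{ij}|\ge\theta$.
3. Every source has *width* $|\theta_i|+|\theta_{Y,i}|+\sum_j|\theta_{ij}|\le w$, and each value of $Y$ has probability at least $e^{-w}$.
4. $r_e(\Sigma_O)\le r$.

Let $n^*$ be the least $n$ for which some estimator recovers $G$ from $n$ independent copies of $\lambda$, with probability at least $0.9$, for every model in the class. The estimator may know $m,d,r,\theta,w$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $w$. Unless stated otherwise,

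$$d\ge1,\qquad 0<\theta\le\frac1{10d},\qquad 2\le r\le c_0\frac md, \tag{1}$$

where $c_0$ is a small constant. We write

$$B=\frac{dr^2}{m},\qquad N(\theta)=\frac{\log m}{\theta^2}+\frac{\sqrt{B\log m}}{\theta}+\Big(\frac B\theta\Big)^{2/3}.$$

**Example.** Two keyword heuristics agree on two thirds of all documents. They may be conditionally independent, each correct about 79% of the time. They may instead share a dictionary and be less accurate. Their joint law is the same in both cases.

## 3 Learning Structures from Weak Votes

We first reduce structure learning to removing a rank-one term from $\Sigma_O$. We then give an algorithm that removes it entry by entry. Proofs are in Appendix B.

### 3.1 The Estimation Target

Since $Y$ is binary, $\mathbb E[\lambda\mid Y]$ is affine in $Y$. Hence

$$\Sigma_O=W+vv^T,\qquad W=\mathbb E\operatorname{Cov}(\lambda\mid Y),\qquad v=\frac{\operatorname{Cov}(\lambda,Y)}{\sqrt{\operatorname{Var}Y}}.$$

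The matrix $W$, written $K_O^{-1}$ in [1], is block diagonal with one block per cluster.

**Lemma 1.** *There are constants $c,c_1,c_2>0$ such that every model in the class satisfies:*

*(a) $cI\preceq W\preceq(d+1)I$ and $\|v\|^2\ge L:=c_1m/r$.*

*(b) Whenever a cluster is split into two nonempty parts, some $i,j$ in different parts have $|W_{ij}|\ge c_2\theta$.*

It therefore suffices to estimate every entry of $W$ to within a small multiple of $\theta$.

### 3.2 Removing the Label with Split-Sample Votes

If $A=vv^T$, then $(Ax)(Ax')^T/(x^TAx')=vv^T$ for all $x,x'$ not orthogonal to $v$. We think of $x$ and $x'$ as the weights of two votes. They need only be slightly correlated with $v$, which takes far less data than estimating $\Sigma_O$ in spectral norm.

We obtain $x$ and $x'$ as independent estimates of the covariance column of one accurate source. The matrix $W$ biases the ratio, so we subtract a running estimate of $W$ and halve its error in each round.

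> **Algorithm 1: Structure Learning with Split-Sample Votes**
>
> A *batch of size $n$* uses $2n$ fresh samples to form $n$ copies of $X=(\lambda-\lambda')/\sqrt2$. It returns $\hat\Sigma=\frac1n\sum_tX_tX_t^T$.
>
> Set $\hat W=0$. Let $\bar k$ be the least positive integer with $2^{-\bar k}<c_2\theta$. For $k=0,\dots,\bar k-1$, with $\delta=2^{-k}$:
>
> 1. Draw five batches of size $n_k=\lceil C_1(\bar k-k)N(\delta)\rceil$, and put $A_a=\hat\Sigma_a-\hat W$ for $a=1,\dots,5$.
> 2. Set $p=\arg\max_i(A_1A_2)_{ii}$, $x=A_3e_p$ and $x'=A_4e_p$.
> 3. If $\|A_5x\|_\infty$ and $\|A_5x'\|_\infty$ are both at least $\delta L/100$, set $\hat V=(A_5x)(A_5x')^T/(x^TA_5x')$. Otherwise, or if the denominator vanishes, set $\hat V=0$.
> 4. Replace $\hat W$ by $\hat\Sigma_5-(\hat V+\hat V^T)/2$, with entries of magnitude at most $\delta/4$ set to zero.
>
> **Return** one clique for each connected component of the support of $\hat W$.

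## 4 Analysis

### 4.1 Controlling the Error Along Fixed Directions

The analysis in [1] controls the spectral norm of $\Delta=\hat\Sigma-\Sigma_O$. We need $\Delta$ only along directions that are independent of the batch. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and define

$$[x]=\min\{\|x\|_1,\ |v\cdot x|+\sqrt d\,\|x\|\}.$$

**Lemma 2.** *Fix $x,x'\in\mathbb R^m$, an index $i$, and $1\le s\le n$. For a batch of size $n$, with probability $1-O(e^{-s})$,*

$$|x^T\Delta x'|\lesssim[x][x']\sqrt{s/n},\qquad \|\Pi\Delta e_i\|^2\lesssim(m+ds)/n.$$

### 4.2 Recovery Guarantee & Comparison of Rates

**Theorem 1.** *For suitable constants $c_0$ and $C_1$, Algorithm 1 recovers $G$ with probability at least $0.9$ for every model in the class. It uses $O(N(\theta))$ samples and $O(m^2N(\theta))$ arithmetic operations.*

The table compares rates for fixed $d$ and $\theta$. The last column uses the matching lower bound of Section 5.

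| Effective rank bound | Varma et al. [1] | Minimax rate |
|---|---|---|
| $O(1)$ | $\log m$ | $\log m$ |
| $m^\tau/\log m$, $\ 0<\tau\le\frac12$ | $m^\tau$ | $\log m$ |
| $m^\tau/\log m$, $\ \frac12<\tau\le1$ | $m^\tau$ | $m^{(4\tau-2)/3}/\log^{4/3}m$ |
| $c_0m/d$ | not covered | $m^{2/3}$ |

The rates from [1] omit prefactors that depend on the spectrum of $\Sigma_O$. They also assume irrepresentability conditions and, in the middle rows, a cap on the number of clusters. We impose neither, and we do not claim our lower bound for that smaller class.

Our lower bound does not come from a failure of robust PCA identifiability. The low-rank part of $\Sigma_O^{-1}$ has direction $z=W^{-1}v$, and Lemma 1(a) gives $\|z\|_\infty/\|z\|\lesssim d^{3/2}\sqrt{r/m}$. The transversality parameters used in [1] satisfy $\mu\le d+1$ and $\xi\le2\|z\|_\infty/\|z\|$ [13, Propositions 3 and 4]. So their condition $\mu\xi<1$ holds throughout our class once $r/m$ is small in terms of $d$.

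## 5 Information-Theoretic Lower Bound

We now show that every term of $N(\theta)$ is necessary, as is the restriction $r\lesssim m/d$.

**Theorem 2.** *Under (1), $n^*\gtrsim N(\theta)$. The first and third terms of $N(\theta)$ remain lower bounds when all model parameters are nonnegative. If instead $r\ge2m/(d+1)$ and $m\ge d+3$, then $n^*=\infty$.*

The first term is a lower bound even when $Y$ is observed. In that case it is also sufficient: estimate $W$ entrywise, threshold, and apply Lemma 1(b). We obtain the exact cost of the missing label.

**Corollary 3.** *Under (1), $n^*\asymp N(\theta)$, while the labeled sample complexity has order $\theta^{-2}\log m$. The two have the same order if and only if*

$$r\lesssim\frac1\theta\sqrt{\frac{m\log m}{d}}.$$

For $\theta\asymp1/d$, the supervised rate $d^2\log m$ is thus attainable exactly when $r\lesssim\sqrt{dm\log m}$, within the range (1). The condition in [1] was $r\lesssim d$.

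The middle term of $N(\theta)$ is at most $\log^{1/4}m$ times the sum of the other two. So the common assumption that sources are no worse than random can save at most that factor.

Varma et al. compare unlabeled and labeled lower bounds on a single-edge ensemble, and find a ratio of at most two as $\theta\to0$. In that ensemble the accuracies are known, so the law of $Y$ given $\lambda$ is the same for every graph. The polynomial cost appears when accuracies are unknown.

Our proof uses one ensemble per term. The first is the single-edge ensemble of [14, 1]. In the second, many pairs have the same correlation, and exactly one owes it to the label.

The third ensemble changes one edge while preserving the joint law of its endpoints with *any one* other source. We interpolate between the two hypotheses and differentiate the law of the data. The first-order term cancels, and the remaining terms are controlled by the Fisher information in the outputs of a single source.

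## 6 Conclusion

We determined how the effective rank governs structure learning for weak supervision, up to constants independent of $m,d,r,\theta$. For fixed $d$ and $\theta$, the missing label costs only a constant factor up to effective rank about $\sqrt m$. Beyond that point the sample complexity grows to order $m^{2/3}$. The constant-factor window $c_0m/d<r<2m/(d+1)$ remains open, as do graphs without singleton separators.

## A Glossary & Extended Related Work

| Symbol | Meaning |
|---|---|
| $m,\ d$ | Number of sources and maximum source degree |
| $r,\ \theta$ | Effective rank bound and minimum edge weight |
| $W,\ v$ | Terms of the decomposition $\Sigma_O=W+vv^T$ |
| $L$ | $c_1m/r$, a lower bound on $\lVert v\rVert^2$ |
| $B$ | $dr^2/m$ |
| $\Pi$ | Projection onto $v^\perp$ |

**Extended Related Work.** Kong and Valiant [12] estimate regression functionals from sublinear data by chaining independent samples. Their error terms include $\sqrt m/n$ and $m/n^{3/2}$, and the same fluctuations produce the last two terms of our upper bound. Their lower bounds concern Gaussian regression and do not apply to our model.

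The rank-one structure of classifier covariances is used in [15, 16]. Our ratio is a split-sample instrumental variables estimator [17], an idea applied to weak factors in [18]. The second ensemble uses the standard second-moment method for mixtures [19]. Variance bounds like (2) below are known for bounded-width Ising models [20], and we include a short proof.

## B Proofs

### Proof of Lemma 1

Consider an Ising model $x$ with couplings $J_{ij}$ and width at most $w$. Put $t_i=\mathbb E[x_i\mid x_{-i}]$ and $\psi_i=x_i-t_i$. Then $\psi_i$ is orthogonal to every function of $x_{-i}$, and

$$\operatorname{sech}^2w\le\mathbb E[\psi_ix_i]=\mathbb E\psi_i^2\le1.$$

For $j\ne i$, the variable $\psi_j$ is within $|J_{ij}|$ of a function of $x_{-i}$, so $|\mathbb E\psi_i\psi_j|\le|J_{ij}|$. Hence $\mathbb E(u\cdot\psi)^2\le(1+w)\|u\|^2$, while $\operatorname{Cov}(u\cdot x,u\cdot\psi)\ge\|u\|^2\operatorname{sech}^2w$. Cauchy–Schwarz gives

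$$\operatorname{Cov}(x)\succeq cI,\qquad c=\frac{\operatorname{sech}^4w}{1+w}. \tag{2}$$

(a) Applying (2) conditionally on $Y$ gives $W\succeq cI$. Each row of $W$ has at most $d+1$ nonzero entries, all bounded by one, so $\|W\|\le d+1$. For $c_0\le c/4$,

$$\|v\|^2\ge\|\Sigma_O\|-\|W\|\ge\frac{cm}r-(d+1)\ge\frac{cm}{2r}.$$

(b) Condition on $Y=y$. Let $P,P'$ be the two parts, and let $J$ be the $P\times P'$ block of couplings. We have $\mathbb E[\lambda_P\mid\lambda_{P'},y]=\Phi(J\lambda_{P'})$, where $\Phi(h)$ is the mean of the model on $P$ with additional field $h$.

On the convex set $J[-1,1]^{P'}$, the Jacobian of $\Phi$ is a covariance matrix to which (2) applies. Let $x,x'$ be independent copies of $\lambda_{P'}$ given $y$. Using (2) for this Jacobian and then for $x$,

$$\begin{aligned}
\sum_{i\in P,\,j\in P'}J_{ij}\operatorname{Cov}(\lambda_i,\lambda_j\mid y)
&=\tfrac12\mathbb E\langle Jx-Jx',\Phi(Jx)-\Phi(Jx')\rangle\\
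&\ge\tfrac c2\,\mathbb E\|J(x-x')\|^2\\
&\ge c^2\sum J_{ij}^2\ \ge\ c^2\theta\sum|J_{ij}|.
\end{aligned}$$

Averaging over $y$ proves (b) with $c_2=c^2$. ∎

### Proof of Lemma 2

We use Bernstein's inequality [21, Theorem 2.8.1]. For independent variables $\xi_t$, with probability at least $1-2e^{-s}$,

$$\Big|\sum_t(\xi_t-\mathbb E\xi_t)\Big|\lesssim\Big(s\sum_t\|\xi_t\|_{\psi_1}^2\Big)^{1/2}+s\max_t\|\xi_t\|_{\psi_1}.$$

Write $X=Zv+\zeta$, where $Z=(Y-Y')/\sqrt{2\operatorname{Var}Y}$ is bounded. Given the two labels, $\zeta$ has mean zero, bounded entries, and independent blocks $\zeta_K$ indexed by the clusters.

Since $|x_K\cdot\zeta_K|\lesssim\sqrt d\,\|x_K\|$, Hoeffding's lemma gives $\|x\cdot\zeta\|_{\psi_2}\lesssim\sqrt d\,\|x\|$. Also $|x\cdot X|\le\sqrt2\|x\|_1$, so $\|x\cdot X\|_{\psi_2}\lesssim[x]$. Bernstein's inequality for $(x\cdot X)(x'\cdot X)$ proves the first claim.

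For the second, $\Pi\Delta e_i=\Pi\phi$, where

$$\phi=\frac1n\sum_tX_{ti}\zeta_t-We_i.$$

Each coordinate of $\phi$ is a centered average of independent bounded variables. Thus $\|\phi_K\|^2$ has $\psi_1$-norm $O(|K|/n)$, and the cluster containing $i$ contributes $O(ds/n)$.

Now condition on all labels and on the data of that cluster. The other blocks $\phi_K$ become independent and obey the same norm bound. By Bernstein's inequality they contribute $O((m+\sqrt{mds}+ds)/n)=O((m+ds)/n)$. ∎

### Proof of Theorem 1

Fix a round, and write $n=n_k$ and $j=\bar k-k$. Assume that $D=W-\hat W$ is symmetric, vanishes outside the cluster blocks, and has entries bounded by $\delta$. This holds initially. We show that it holds with $\delta/2$ after the round.

**Setup.** For a large constant $q_0$, put

$$q=q_0j,\qquad \eta=\sqrt{q/n},\qquad \epsilon=\eta\sqrt{\log m},\qquad H=\sqrt{dm/n}.$$

Note that $H^2=L^2B/(c_1^2n)$. For any small $\kappa>0$, taking $C_1$ large and $c_0$ small gives

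$$\epsilon\le\kappa\delta,\qquad \epsilon H\le\kappa\delta L,\qquad \eta H^2\le\kappa\delta L^2,\qquad d\le\kappa L. \tag{3}$$

The first three inequalities come from the three terms of $N(\delta)$, in order. Implied constants below do not depend on $\kappa$ or $q_0$.

We apply Lemma 2 once with $s=q$ and $O(m^2)$ times with $s=3q\log m$. The vectors are always independent of the batch concerned. The round's failure probability is $O(e^{-q_0j})$, and these probabilities sum to less than $0.1$ for large $q_0$.

Write $\ell=\|v\|^2\ge L$ and $b=\|v\|_\infty\le1$. The matrices $A_a=vv^T+D+\Delta_a$ have bounded entries, and

$$\|D\|\le2d\delta,\qquad \|De_i\|_1\le2d\delta,\qquad \|De_i\|\le\sqrt{2d}\,\delta.$$

**Columns.** Fix $i$, and let $x,x'$ be the $i$th columns of two different matrices $A_a$, with errors $\Delta,\Delta'$. Put $\omega=v\cdot x$ and $\omega'=v\cdot x'$. Then

$$x=\omega v/\ell+\Pi x,\qquad \Pi x=\Pi De_i+\Pi\Delta e_i.$$

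Since $[v]\le2\ell$ and $[e_i]\le1$, Lemma 2 and (3) give

$$|\omega-v_i\ell|\lesssim d\delta+\epsilon\ell\lesssim\kappa\delta\ell, \tag{4}$$

$$\sqrt d\,\|\Pi x\|\lesssim H+d\delta,\qquad [x]\lesssim|\omega|+H+L. \tag{5}$$

For any fixed $z$ we have $[\Pi z]\le\sqrt d\,\|z\|$, so

$$|z\cdot\Pi x|\lesssim\sqrt d\,\delta\|z\|. \tag{6}$$

The same bounds hold for $x'$. For a fixed symmetric matrix $F$, write

$$(\Pi x)^TF\,\Pi x'=(F\Pi De_i)\cdot\Pi x+(\Pi F\Pi x)^T\Delta'e_i.$$

Apply (6) to the first term, and apply Lemma 2 conditionally on $x$ to the second. With (5), this gives

$$|(\Pi x)^TF\,\Pi x'|\lesssim\|F\|\big(d\delta^2+\epsilon(H+d\delta)\big)\lesssim\|F\|\,\kappa\delta L. \tag{7}$$

**Choosing an Accurate Source.** By (4) and (7) with $F=I$, for every $i$,

$$(A_1A_2)_{ii}=\omega\omega'/\ell+\Pi x\cdot\Pi x'=\ell\big(v_i^2+O(\kappa\delta)\big).$$

Hence $v_p^2\ge b^2-O(\kappa\delta)$.

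**The Two Votes.** From now on $x=A_3e_p$ and $x'=A_4e_p$. The index $p$ is independent of these batches, so (4)–(7) apply. From $A_5x=\omega v+Dx+\Delta_5x$ we get

$$\|A_5x-\omega v\|_\infty\lesssim d\delta+\epsilon(|\omega|+H+L)\lesssim\kappa\delta(|\omega|+L), \tag{8}$$

and likewise for $x'$. Lemma 2 with $s=q$ gives

$$|x^T\Delta_5x'|\lesssim\eta(|\omega|+H+L)(|\omega'|+H+L).$$

Next expand $x$ and $x'$ along $v$ and $v^\perp$. Using (6) with $z=Dv$ and (7) with $F=D$,

$$|x^TDx'|\lesssim\frac{d\delta}{\ell}|\omega\omega'|+\frac{d^{3/2}\delta^2}{\sqrt\ell}(|\omega|+|\omega'|)+\kappa d\delta^2L.$$

By (3), the last two bounds imply

$$|x^TA_5x'-\omega\omega'|\lesssim\kappa\delta(|\omega|+L)(|\omega'|+L). \tag{9}$$

**The Ratio.** Take $\kappa$ small. Suppose first that $b^2>\delta/16$. Then $|v_p|\ge3b/4$, and (4) gives $|\omega|,|\omega'|\ge bL/2$. By (8),

$$\|A_5x\|_\infty\ge b|\omega|/2-O(\kappa\delta L)\ge\delta L/100,$$

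and likewise for $x'$. So the test in step 3 passes. Whenever the test fails, therefore, $\hat V=0$ is entrywise within $\delta/16$ of $vv^T$.

Suppose next that $b^2\le\delta/16$ and the test passes. Then (8) gives $\delta L/100\le\sqrt\delta\,|\omega|+\delta L/200$. Hence $|\omega|\ge\sqrt\delta L/200$, and likewise for $\omega'$.

In both cases a passed test implies $|\omega|,|\omega'|\gtrsim\bar bL$, where $\bar b=\max(b,\sqrt\delta)\le1$. Now (8) and (9) give, for all $i,i'$,

$$\hat V_{ii'}=\frac{(v_i+O(\kappa\delta/\bar b))(v_{i'}+O(\kappa\delta/\bar b))}{1+O(\kappa\delta/\bar b^2)}=v_iv_{i'}+O(\kappa\delta).$$

**Completing the Induction.** The entries of $\Delta_5$ are $O(\kappa\delta)$. So before thresholding, the matrix in step 4 is entrywise within $\delta/4$ of $W$. After thresholding it vanishes outside the cluster blocks and is within $\delta/2$ of $W$.

The final error is below $c_2\theta$. By Lemma 1(b), the components of the support are exactly the clusters. Since $N(2^j\delta)\le2^{-2j/3}N(\delta)$, the number of samples is

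$$10\sum_kn_k\lesssim N(2^{-\bar k})\sum_{j\ge1}j\,2^{-2j/3}\lesssim N(\theta).$$

Forming the batch covariances dominates the running time. ∎

### Proof of Theorem 2

In every construction $\theta_Y=0$ and all $\theta_i=0$, so $Y$ is uniform. Sources not otherwise specified are independent fair coins. The constant $c$ will be taken sufficiently small.

We use the following standard bound. Suppose that $T$ hypotheses have distinct graphs and data laws $\mathbb P_i$, and that $1+\chi^2(\mathbb P_i\|\mathbb Q)\le\Gamma$ for some law $\mathbb Q$. Under $\mathbb Q$, any estimator outputs one of these graphs with probability at most $1/T$. By Cauchy–Schwarz, its success probability on that hypothesis is at most

$$\sqrt{\Gamma/T}. \tag{10}$$

**First Ensemble: A Single Edge.** Set every $\theta_{Y,i}=1$, and add one edge of weight $\theta$ in any of $\binom m2$ positions. Each $v_i\ge\tanh1$, so $r_e\le\coth^21<2$.

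The likelihood ratio of one *labeled* sample against the edgeless model lies in $[e^{-2\theta},e^{2\theta}]$. Thus $\Gamma\le(1+(e^{2\theta}-1)^2)^n\le e^{5n\theta^2}$. By (10), $n^*\gtrsim\theta^{-2}\log m$.

**Weak Cliques.** The other two ensembles contain $M=\lfloor m/(2d+2)\rfloor\ge m/(4d+4)$ cliques of size $d+1$, with all couplings equal to $3/d$. In clique $j$, one source, its *leader*, has $\theta_{Y,i}=\operatorname{artanh}\alpha_j$, where $|\alpha_j|\le2/3$. The other members have $\theta_{Y,i}=0$. All widths are below $4$.

Let $\rho$ be the law of such a clique when $\alpha_j=0$. Given $Y=y$, clique $j$ has law $\rho(x)(1+\alpha_jyx_1)$, where $x_1$ is the leader. So the leader has conditional mean $\alpha_jy$, and the other members are generated from it by a fixed channel. We may discard them when comparing hypotheses.

Let $\bar c$ be the correlation of two members under $\rho$. The entropy of $\rho$ is at most $(d+1)\log2$. It is at least the maximum of the interaction term $\frac3d\sum_{a<a'}x_ax_{a'}$ minus its mean, and this difference equals $\frac32(d+1)(1-\bar c)$. Hence $\bar c\ge1/2$, and every member of clique $j$ has $|v_i|\ge|\alpha_j|/2$.

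Since $\operatorname{tr}\Sigma_O\le m$ and $\|\Sigma_O\|>\|v\|^2$,

$$\sum_j\alpha_j^2\ge16M/r\quad\Longrightarrow\quad r_e(\Sigma_O)<r. \tag{11}$$

We will also use $M/r^2\le1/B$ and $B\le c_0r$.

**Second Ensemble: One Accurate Pair Among Many.** If $B\theta^2<\log m$, the second term of $N(\theta)$ is below the first. So assume $B\theta^2\ge\log m$, which implies $r\ge100$. Let

$$n\le c\sqrt{B\log m}/\theta\le cB.$$

Put $\gamma=4/\sqrt r$, and take $\alpha_j=\pm\gamma$ with independent uniform signs. Then (11) holds.

Add $T=\lfloor m/4\rfloor$ pairs of sources. Under hypothesis $i$, pair $i$ has no edge, and its sources have conditional mean $Y\sqrt{\tanh\theta}$. Every other pair has an edge of weight $\theta$ and is independent of $Y$. Under every hypothesis the pairs are independent, each with law $(1+x_1x_2\tanh\theta)/4$.

Let $\mathbb Q$ give the pairs this law and make the leaders independent fair coins. Let $(Y_t)$ and $(Y_t')$ be two independent draws of the $n$ labels given the pair data, and put $S=\sum_tY_tY_t'$. Squaring the likelihood ratio and integrating out the leaders gives, with $u$ a uniform sign,

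$$\begin{aligned}
1+\chi^2(\mathbb P_i\|\mathbb Q)
&=\mathbb E\Big(\mathbb E_u\prod_t(1+\gamma^2uY_tY_t')\Big)^M\\
&\le\mathbb E\cosh^M(\gamma^2S)\ \le\ \mathbb E\,e^{128S^2/B}.
\end{aligned}$$

The products $Y_tY_t'$ are independent signs with mean $2\tanh\theta/(1+\tanh\theta)\le2\theta$. Thus $S^2\le8n^2\theta^2+2(S-\mathbb ES)^2$, and $S-\mathbb ES$ is sub-Gaussian with variance proxy $n$. For small $c$,

$$1+\chi^2\le e^{1024n^2\theta^2/B}(1-512n/B)^{-1/2}\le2\sqrt m.$$

Since $m\ge2/c_0$ is large, (10) is below $0.9$. Therefore $n^*\gtrsim\sqrt{B\log m}/\theta$.

**Third Ensemble: Trading an Edge for Accuracy.** If $B\theta^2<1$, the third term is below the first. So assume $B\theta^2\ge1$, and let

$$1\le n\le c(B/\theta)^{2/3}\le cB.$$

*Step 1: A path of models.* For $J\in[0,\theta]$, give sources 1 and 2 the coupling $J$ and a common accuracy parameter $a>0$ defined by

$$e^{2J}\cosh2a=2.$$

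The left side is the odds that the two sources agree, so their joint law does not depend on $J$. Moreover,

$$\mathbb E[Y\mid\lambda_1,\lambda_2]=\beta g,\qquad g=\frac{\lambda_1+\lambda_2}2,\qquad \beta=\tanh2a=\sqrt{1-e^{4J}/4}.$$

Since $J\le1/10$, we have $a<1$, $3/4\le\beta\le1$, and $|d\beta/dJ|\lesssim1$.

Put $\gamma=1/(2\sqrt n)$ and $\pi=128n/r\le1/2$. Give the weak cliques the accuracies

$$\alpha_j=\gamma u_j/\beta,\qquad u_j\sim\operatorname{Bernoulli}(\pi)\text{ independently}.$$

All parameters are nonnegative, and $\alpha_j\le2/3$. Condition (11) holds when $\sum_ju_j\ge M\pi/2$. By Chebyshev's inequality, this fails with probability at most $4/(M\pi)\le c_0/4\le0.01$.

Let $\mathbb P_J$ be the law of the data, averaged over the $u_j$. A successful estimator would have to return the correct graph with probability at least $0.89$ under both $\mathbb P_0$ and $\mathbb P_\theta$. It therefore suffices to prove

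$$\operatorname{TV}(\mathbb P_0,\mathbb P_\theta)\lesssim\theta n^{3/2}/B, \tag{12}$$

because $\theta n^{3/2}/B\le c^{3/2}$.

*Step 2: Rescaling the labels.* Condition on the data of sources 1 and 2. The variables $Z_t=Y_t/\beta$ are independent, with

$$\Pr(Z_t=\pm1/\beta)=(1\pm\beta g_t)/2.$$

Their means $\mathbb EZ_t=g_t$ *do not depend on $J$*. Given $Z=z$, the output sequences $X_1,\dots,X_M\in\{\pm1\}^n$ of the leaders are independent, with common law

$$Q_z(x)=2^{-n}\Big(1-\pi+\pi\prod_t(1+\gamma z_tx_t)\Big).$$

The map $z\mapsto Q_z$ does not depend on $J$, and it is affine in each coordinate. The conditional law of the leaders' data is $\mathbb E_Z\,p_Z$, where $p_z=Q_z^{\otimes M}$.

*Step 3: The information in one leader.* Fix $z$ with $\|z\|_\infty\le4/3$, so that $\gamma^2\|z\|^2\le1$. Define

$$h_t=\frac{\partial_{z_t}Q_z}{Q_z},\qquad \mathcal I_{tt'}=\mathbb E_{Q_z}[h_th_{t'}].$$

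Let $f\in\mathbb R^n$ be a unit vector and let $x$ be uniform on $\{\pm1\}^n$. Since $Q_z\ge2^{-n}(1-\pi)$,

$$\begin{aligned}
f^T\mathcal If
&\le\frac{\pi^2\gamma^2}{1-\pi}\,\mathbb E_x\Big(\sum_tf_tx_t\prod_{s\ne t}(1+\gamma z_sx_s)\Big)^2\\
&\le2\pi^2\gamma^2\prod_s(1+\gamma^2z_s^2)\Big(1+\gamma^2\Big(\sum_t|f_tz_t|\Big)^2\Big)\\
&\le4e\,\pi^2\gamma^2.
\end{aligned}$$

The second line expands the square and uses $\mathbb E[x_t(1+\gamma z_tx_t)]=\gamma z_t$. Consequently,

$$M\|\mathcal I\|\lesssim Mn/r^2\le n/B\le c. \tag{13}$$

*Step 4: Differentiating along the path.* For a fixed univariate polynomial $F$, let $\Lambda_tF=\frac d{dJ}\mathbb EF(Z_t)$. By Step 2, $\Lambda_t$ annihilates affine functions. For fixed $z$ as in Step 3, define

$$c_{t,k}=\Lambda_t\big[\zeta\mapsto(\zeta-z_t)^k\big].$$

Then $c_{t,0}=c_{t,1}=0$. The atoms and weights of $Z_t$ are bounded and have bounded derivatives in $J$, so $|c_{t,k}|\le C^k$.

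Let $z^{t\to\zeta}$ be $z$ with its $t$th coordinate replaced by $\zeta$. Because $Q_z$ is affine in $z_t$,

$$p_{z^{t\to\zeta}}(X)=p_z(X)\prod_{j=1}^M\big(1+(\zeta-z_t)h_t(X_j)\big)=p_z(X)\sum_{k=0}^M(\zeta-z_t)^ke_{t,k},$$

where $e_{t,k}$ is the $k$th elementary symmetric polynomial in $h_t(X_1),\dots,h_t(X_M)$. The product rule for the law of $Z$ now gives

$$\frac d{dJ}\mathbb E_Z\,p_Z=\mathbb E_Z[p_ZU_Z],\qquad U_z=\sum_{t=1}^n\sum_{k\ge2}c_{t,k}\,e_{t,k}. \tag{14}$$

Under $p_z$, the $X_j$ are independent and each $h_t(X_j)$ has mean zero. Hence

$$\mathbb E_{p_z}[e_{t,k}e_{t',k'}]=\mathbf 1_{\{k=k'\}}\binom Mk(\mathcal I_{tt'})^k.$$

For small $c$, (13) gives $C^2M|\mathcal I_{tt'}|\le1$. Therefore

$$\mathbb E_{p_z}U_z^2\le\sum_{t,t'}\sum_{k\ge2}\frac{(C^2M|\mathcal I_{tt'}|)^k}{k!}\lesssim M^2\|\mathcal I\|_F^2\le nM^2\|\mathcal I\|^2\lesssim\frac{n^3}{B^2}.$$

By Cauchy–Schwarz, the derivative in (14) has $\ell_1$-norm $O(n^{3/2}/B)$. Integrating over $J\in[0,\theta]$ and averaging over the data of sources 1 and 2 proves (12). Thus $n^*\gtrsim(B/\theta)^{2/3}$, and the three ensembles together give $n^*\gtrsim N(\theta)$.

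If the weak cliques are replaced by $\lfloor m/2\rfloor$ single sources, the same argument applies with $B=r^2/m$. For fixed $d$, the third term therefore already holds for graphs with at most one edge.

**Large Effective Rank.** Suppose $r\ge2m/(d+1)$ and $m\ge d+3$. Include one clique with law $\rho$, independent of $Y$. Then $\|\Sigma_O\|\ge1+d/2$, so $r_e<r$. Add one pair, of either of the two types in the second ensemble. The two models have different graphs and the same source distribution, so $n^*=\infty$. ∎

**Remark.** Some sources in these constructions have $\theta_{Y,i}=0$, whereas [1] joins $Y$ to every source. The width and effective rank constraints hold strictly, and for fixed $n$ the data law is continuous in the parameters. These zeros can therefore be replaced by sufficiently small positive numbers, so Theorem 2 also holds under that requirement.
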